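\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\bf A Short Proof of Uniform Consistency for Dynamic Networks with Node Heterogeneity and Homophily}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this paper is a short proof of the consistency theorem of Jiang, Yao and Yu (2026) for the normalized squared loss. The noise enters that loss through one quadratic form and one linear form, which gives the $\ell_2$ bound. Each node parameter solves an explicit scalar equation, which gives the uniform bound. No Hessian, convexity or uniform deviation theorem is needed. The theorem is false as printed, so we prove a corrected version and give counterexamples that explain the corrections. An identification condition is needed, the variance of the initial transition estimates must be added to the rate, and an arbitrary initial value requires a bounded parameter set. For relative frequency estimates from sufficiently many snapshots, the added variance is dominated by the original rate, and we recover that rate exactly.
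\end{abstract}

\section{Introduction}

Statistical models for networks often assign a parameter to every node, and a basic question is whether all of these parameters can be estimated uniformly well. For static networks, see \citet{CDS} on the $\beta$-model, and \citet{Graham}, \citet{YJFL} and \citet{WZY} on its extensions with covariates. For dynamic networks, the autoregressive model of \citet{JLY} was given node parameters by \citet{JLYYY}. \citet{ZZW} study likelihood estimation in a logistic version with latent positions.

\citet{JYY}, referred to as JYY below, combine node heterogeneity with observed and latent homophily, and fit their model by a normalized squared loss. Their main result, Theorem~1, bounds the error of the minimizer in the $\ell_2$ and $\ell_\infty$ norms. Their Theorem~3 carries it over to a two-step estimator of all the parameters. We know of no other proof of these results.

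In this paper we give a direct argument, which Table~\ref{tab} compares with theirs. We keep the order of the argument in JYY and \citet{JLYYY}: compare the loss with its noiseless version to get an $\ell_2$ bound, and then treat one node at a time. Writing the estimating equations as a fixed point is familiar from \citet{CDS}. The rank argument that we use for spectral thresholding is standard; see \citet{KLT} and \citet{RH}.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Step & JYY & This paper\\ \hline
Growth of the loss & Hessian lower bound & Triangle inequality\\ \hline
Noise & Uniform deviation theorem & Matrix Bernstein inequality\\ \hline
Uniform bound & Comparison of marginal losses & $\theta_i^2=P_i/Q_i$\\ \hline
Unconstrained minimum & Joint convexity (which fails) & Truncation and a median\\ \hline
Latent homophily & Nuclear norm decomposition & Counting the rank\\ \hline
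\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item We prove both error bounds over a bounded parameter set, which is the setting of JYY's proof, in about a page from one concentration inequality. We then deduce the bounds for the unconstrained minimizer and for the two-step estimator.
\item We show that Theorems~1 and~3 of JYY are false as printed. Our statements therefore differ from theirs, and Remark~\ref{rem:diff} lists the differences.
\item We show that the correction to the rate is harmless for the relative frequencies that JYY recommend, once the number of snapshots exceeds a constant.
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:est} recall the model and the estimator. Section~\ref{sec:theory} states the results, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:disc} concludes. The results of Section~\ref{sec:theory} are proved in the Appendix.

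For a matrix $Y$, we write $\|Y\|_2$ for the spectral norm, $\|Y\|_F$ for the Frobenius norm, $\|Y\|_1=\max_j\sum_i|Y_{ij}|$ and $\|Y\|_\infty=\max_{i,j}|Y_{ij}|$. If $Y$ is symmetric, then $\|Y\|_2\le\|Y\|_1$. The vector of ones is $\mathbf 1$, and $\sum_{i\ne j}$ runs over ordered pairs. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on the fixed quantities in the hypotheses, but not on $n$, $p$ or the initial value $H^{(0)}$.

\section{Models}\label{sec:model}

We observe $n\ge2$ snapshots of an undirected network on $p\ge4$ nodes. For $i<j$, the edge indicators $X^1_{ij},\dots,X^n_{ij}$ form a Markov chain on $\{0,1\}$, and the chains of different pairs are independent. An existing edge dissolves with probability $B_{ij}$. An absent edge forms with probability
\begin{equation}\label{model}
A_{ij}=\theta_i^*\theta_j^*\bigl(Z_{ij}^\top\beta^*+H^*_{ij}\bigr),\qquad \theta_i^*=e^{2f_i^*}.
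\end{equation}
Here $Z_{ij}=Z_{ji}\in\mathbb R^q$ is observed and $\|\beta^*\|_2=1$. The latent homophily matrix $H^*$, called $\mathbf H_1$ in JYY, has entries $U_i^\top\Lambda U_j$, with unit vectors $U_i\in\mathbb R^d$ and a diagonal matrix $\Lambda$. Its rank is thus at most $d$. Both $q$ and $d$ are fixed. We put $Z_{ii}=0$ and use \eqref{model} to define $A_{ii}$ as well. The model for $B_{ij}$ has the same form, so we treat only $A_{ij}$.

For a general parameter value $(f,\beta)\in\mathbb R^{p+q}$, write
\[
\theta_i=e^{2f_i},\qquad u_i=1/\theta_i,\qquad m_{ij}=Z_{ij}^\top\beta+H^*_{ij}.
\]
A star or a tilde on these symbols indicates evaluation at the true value or at the estimator.

\section{Estimation}\label{sec:est}

The inputs are initial estimates $\widehat A$ of $A$ and $H^{(0)}$ of $H^*$, both symmetric with zero diagonal. JYY suggest the relative frequencies
\begin{equation}\label{freq}
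\widehat A_{ij}=\frac{\sum_{t=2}^nX^t_{ij}(1-X^{t-1}_{ij})}{\sum_{t=2}^n(1-X^{t-1}_{ij})},\qquad 0/0=1,
\end{equation}
but allow other choices. Their normalized squared loss, multiplied by $2p$, is
\begin{equation}\label{loss}
L(f,\beta)=\sum_{i\ne j}\theta_i\theta_j\bigl(\widehat A_{ij}u_iu_j-Z_{ij}^\top\beta-H^{(0)}_{ij}\bigr)^2 .
\end{equation}
Given $\lambda\ge0$, their two-step estimator is computed as follows.
\begin{enumerate}
\item Find a minimizer $(\tilde f,\tilde\beta)$ of $L$.
\item With $\tilde F=\diag(e^{\tilde f_i})$, form
\[
\tilde M=\tilde F^{-1}\widehat A\tilde F^{-1}-\tilde F\,(Z_{ij}^\top\tilde\beta)_{i,j}\,\tilde F .
\]
Replace each eigenvalue $x$ of $\tilde M$ by $\operatorname{sgn}(x)(|x|-p\lambda)_+$ to obtain $\tilde M_\lambda$, and put $\tilde H=\tilde F^{-1}\tilde M_\lambda\tilde F^{-1}$.
\end{enumerate}
The output is the rescaled triple
\[
\hat\beta=\tilde\beta/\|\tilde\beta\|_2,\qquad
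\hat f=\tilde f+\tfrac14\log\|\tilde\beta\|_2\,\mathbf 1,\qquad
\widehat H=\tilde H/\|\tilde\beta\|_2 .
\]

\section{Theoretical analysis}\label{sec:theory}

\subsection{Consistency of the two-step estimator}

Let $e_n=\max_{i<j}|\widehat A_{ij}-A_{ij}|$ and $\sigma_n^2=\max_{i<j}\var(\widehat A_{ij})$. Let $\Delta_n$ have zero diagonal and off-diagonal entries $|\E\widehat A_{ij}-A_{ij}|$. The rate of JYY and our corrected rate are
\[
D_n=\frac{\log(np)\,e_n}{p}+\sqrt{\frac{\log(np)}p}\,\sigma_n+\frac{\|\Delta_n\|_1}p,
\qquad \bar D_n=D_n+\sigma_n^2 .
\]
We also put
\[
E=H^{(0)}-H^*,\qquad r_n=\bar D_n+\|E\|_1/p .
\]
JYY state three conditions.
\begin{itemize}
\item[(C1)] $\|Z_{ij}\|_\infty\lesssim1$, and the eigenvalues of $p^{-2}\sum_{i<j}Z_{ij}Z_{ij}^\top$ lie between two positive constants.
\item[(C2)] $\|f^*\|_\infty+\|H^*\|_\infty\lesssim1$.
\item[(C3)] The $\widehat A_{ij}$, $i<j$, are independent, and $D_n\to0$ as $np\to\infty$.
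\end{itemize}
We add two more.
\begin{itemize}
\item[(A1)] $\|H^{(0)}\|_\infty\lesssim1$. For $i\ne j$, we have $\widehat A_{ij}\in[0,1]$ and $A_{ij}\ge a$, where $a>0$ is a constant.
\item[(A2)] There is a constant $\kappa>0$ such that, for all $(f,\beta)$,
\[
\sum_{i\ne j}(A_{ij}u_iu_j-m_{ij})^2\ge\kappa p^2\|\beta-\beta^*\|_2^2 .
\]
\end{itemize}
Condition (A1) is already used in JYY's proof. That proof takes $H^{(0)}$ and $\widehat A$ to be bounded, and it treats the factor $\min A_{ij}^2$ in their Proposition~2 as a constant. Condition (A2) is the missing identification condition. At $f=f^*$ it is the lower bound in (C1). Requiring it for all $f$ says that node effects cannot imitate a change in $\beta$.

By a \emph{box} we mean a product of closed intervals that contains $(f^*,\beta^*)$ and lies in $[-R,R]^{p+q}$, where $R$ is any fixed constant.

\begin{theorem}\label{thm1}
Let (C1)--(C3), (A1) and (A2) hold, and fix $c>0$. There is an event $\Omega$ of probability at least $1-(np)^{-c}$ on which the following statements hold for all $H^{(0)}$ simultaneously.
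\begin{itemize}
\item[(1)] Every minimizer $(\tilde f,\tilde\beta)$ of $L$ over a box satisfies
\begin{align}
\frac{\|\tilde f-f^*\|_2}{\sqrt p}+\|\tilde\beta-\beta^*\|_2
&\lesssim\bar D_n+\frac{\min\{\|E\|_1,\|E\|_F\}}p,\label{l2}\\
\|\tilde f-f^*\|_\infty&\lesssim\bar D_n+\frac{\|E\|_1}p.\label{linf}
\end{align}
\item[(2)] There is a constant $c_0>0$ such that, if $r_n\le c_0$, then $L$ attains its minimum over $\mathbb R^{p+q}$ and every minimizer satisfies \eqref{l2} and \eqref{linf}.
\end{itemize}
In particular, $\|\tilde f-f^*\|_\infty+\|\tilde\beta-\beta^*\|_2\to0$ in probability if $np\to\infty$, $\sigma_n\to0$ and $\|E\|_1=o_P(p)$.
\end{theorem}

\begin{theorem}\label{thm2}
Under the same conditions there are constants $c_1,C_1>0$ with the following property. On $\Omega$, if $r_n\le c_1$ and $\lambda\ge C_1r_n$, then
\[
\|\hat f-f^*\|_\infty+\|\hat\beta-\beta^*\|_2\lesssim r_n,
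\qquad \|\widehat H-H^*\|_F/p\lesssim\lambda .
\]
Step~1 may be carried out over a box or without constraints. In particular, all three errors are $O(\bar D_n)$ if $\|E\|_1\lesssim p\bar D_n$ and $\lambda$ is a large enough constant multiple of $\bar D_n$.
\end{theorem}

\begin{remark}\label{rem:diff}
Theorem~1 of JYY asserts \eqref{l2} and \eqref{linf} with $D_n$ in place of $\bar D_n$, under (C1)--(C3), for the unconstrained minimizer and every $H^{(0)}$. Besides making (A1) explicit, we have changed three things.
\begin{itemize}
\item[(i)] The rate contains $\sigma_n^2$. This term cannot be reduced in order (Section~\ref{sec:var}).
\item[(ii)] We assume (A2). Up to diagonal terms, (A2) follows from the printed conclusion itself (Section~\ref{sec:id}).
\item[(iii)] When $r_n$ is not small, we minimize over a box. Without some such restriction the printed conclusion fails in every model (Section~\ref{sec:id}).
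\end{itemize}
Theorem~\ref{thm2} corresponds to Theorem~3 of JYY, which assumes $\|E\|_1=O_P(D_n)$ and asserts the rate $D_n+1/p$. Our hypothesis on $E$ is weaker by a factor $p$, and the term $1/p$ is not needed. Their proof also takes the constant in $\lambda$ to be large.
\end{remark}

\subsection{Relative frequency estimates}

The two rates have the same order whenever $\sigma_n^2\lesssim D_n$. This is immediate if $\sigma_n^2\lesssim\log(np)/p$. For the estimates \eqref{freq} it holds whatever the value of $p$, because their bias is at least of the order of their variance.

\begin{proposition}\label{prop1}
Let $\widehat A$ be given by \eqref{freq}, and let $A_{ij},B_{ij}\in[a,1-a]$ for $i\ne j$. There is an $n_0$, depending only on $a$, such that for $n\ge n_0$ and any initial distribution,
\[
\sigma_n^2\lesssim 1/n\lesssim\|\Delta_n\|_1/p .
\]
Hence $\bar D_n\asymp D_n$, and Theorems~\ref{thm1} and~\ref{thm2} give the rate stated by JYY.
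\end{proposition}

\section{Counterexamples}\label{sec:counter}

\subsection{The variance term}\label{sec:var}

Let $p$ be even, and let $s_i=1$ for half of the nodes and $s_i=-1$ for the others. Take
\[
q=1,\quad \beta^*=1,\quad f^*=0,\quad Z_{ij}=s_is_j/2\ \ (i\ne j),\quad H^{(0)}_{ij}=H^*_{ij}=(1-s_is_j)/2 .
\]
This is model \eqref{model} with $U_i=(1,s_i)^\top/\sqrt2$ and $\Lambda=\diag(1,-1)$. Use the same parameters for dissolution. Then $A_{ij}=B_{ij}=1/2$ for $i\ne j$, so the $X^t_{ij}$ with $i<j$ and $t\ge2$ are independent fair coins. The estimate $\widehat A_{ij}=(n-1)^{-1}\sum_{t=2}^nX^t_{ij}$ is unbiased, with $\sigma_n^2=1/\{4(n-1)\}$. Fix $n$ and let $p\to\infty$. Then $D_n\to0$ and $E=0$, and (C1)--(C3) and (A1) hold.

Condition (A2) holds too. We check it on four nodes at a time, in the spirit of the tetrads of \citet{Graham}. With $b=\beta-1$, the residual in (A2) is $(u_iu_j-1-bs_is_j)/2$. Take distinct nodes with $s_i=s_j=1$ and $s_k=s_l=-1$. Suppose that the residuals of $ij$, $kl$, $ik$ and $jl$ were all smaller than $|b|/2$ in absolute value. Then $u_iu_j$ and $u_ku_l$ would lie strictly on one side of $1$, and $u_iu_k$ and $u_ju_l$ on the other. This contradicts $(u_iu_j)(u_ku_l)=(u_iu_k)(u_ju_l)$. There are $\asymp p^4$ such quadruples, and each pair occurs in $O(p^2)$ of them. Summing over them gives (A2).

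At an unconstrained minimizer, the derivative of $L(\tilde f+t\mathbf 1,\tilde\beta)$ vanishes at $t=0$. That is,
\[
\sum_{i\ne j}\widehat A_{ij}^2\tilde u_i\tilde u_j=\sum_{i\ne j}\tilde\theta_i\tilde\theta_j\tilde m_{ij}^2 .
\]
Put $\zeta=\|\tilde f\|_\infty+|\tilde\beta-1|$. If $\zeta\le1$, then dividing by $p(p-1)$ and using the law of large numbers gives $\frac14+\sigma_n^2+o_P(1)=\frac14+O(\zeta)$. So, with probability tending to one, every minimizer satisfies
\begin{equation}\label{lower}
\|\tilde f-f^*\|_\infty+|\tilde\beta-\beta^*|\gtrsim\sigma_n^2 ,
\end{equation}
with an absolute constant. This contradicts Theorem~1 of JYY.

Rescaling does not remove the error. If $\hat\beta=1$ and $\|\hat f\|_\infty\to0$, then $\tilde\theta_i\tilde\theta_j=(1+o(1))/\tilde\beta$ uniformly. The equation $\partial L/\partial\beta=0$ reads $\sum_{i\ne j}s_is_j(\tilde\theta_i\tilde\theta_j\tilde m_{ij}-\widehat A_{ij})=0$, and it gives $\frac12-(1/\tilde\beta-\frac12)\to0$ in probability. Then $\zeta\to0$, contrary to \eqref{lower}. Thus their Theorem~3 fails as well.

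The gap in JYY's proof is in the bound for the term called $L_1$ there. It controls $\E\widehat A_{ij}^2-A_{ij}^2$ by the bias alone and omits the variance. The same effect is well known for minimum chi-square fitting with weights that depend on the parameters; see, for example, \citet{HLB}.

\subsection{Identification and the initial value}\label{sec:id}

In this subsection $\widehat A_{ij}=A_{ij}$ for $i\ne j$, so that $D_n=\sigma_n=0$.

Take $q=1$, $\beta^*=1$, $f^*=0$ and $H^*=\frac12\mathbf 1\mathbf 1^\top$. For $i\ne j$, let $Z_{ij}=1/4$ and $H^{(0)}_{ij}=1/2$. Then (C1)--(C3) and (A1) hold, and $\|E\|_1/p\to0$. Yet $L(t\mathbf 1,\beta)=0$ exactly when $\beta=3e^{-4t}-2$. So the parameters are not identified, even under the restriction $|\beta|=1$, since this curve passes through $\beta=-1$. The curve is also not a convex set. Hence $L$ is not jointly convex, contrary to Proposition~2(i) of JYY.

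Now take any model \eqref{model} and any $(f,\beta)$, and set
\[
H^{(0)}_{ij}=A_{ij}u_iu_j-Z_{ij}^\top\beta\qquad(i\ne j).
\]
Then $L(f,\beta)=0$, so $(f,\beta)$ is a minimizer. The printed form of \eqref{l2} implies
\[
p^2\|\beta-\beta^*\|_2^2\lesssim\|E\|_F^2=\sum_{i\ne j}(A_{ij}u_iu_j-m_{ij})^2+\sum_i(H^*_{ii})^2 .
\]
Apart from the diagonal sum, which is $O(p)$ and does not enter the loss, this is (A2).

Finally, take $\beta=\beta^*$ and $f=f^*+t\mathbf 1$ in the same construction, and let $t\to\infty$. The matrix $H^{(0)}$ stays bounded, while the error of the minimizer tends to infinity. So the unconstrained bounds cannot hold for every bounded initial value.

\section{Summary and Discussion}\label{sec:disc}

Two features of the normalized squared loss account for its consistency. Its noise term is quadratic in $u=1/\theta$ and linear in $\beta$, and in each single $\theta_i$ it has the form $P/\theta_i+Q\theta_i$ plus a constant. Independence is used only to obtain inequality \eqref{event} below, whose left side is always $O(\|\widehat A-A\|_1)$. Both theorems therefore hold for dependent edges, with $\|\widehat A-A\|_1/p$ in place of $\bar D_n$.

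We have not addressed two questions. The first is whether gradient descent finds the minimizer, given that the loss is not jointly convex. The second is how to construct a good initial value. The choice $H^{(0)}=0$ needs particular care. It gives $L(f+t\mathbf 1,e^{-4t}\beta)=e^{-4t}L(f,\beta)$, so there is no unconstrained minimizer unless the fit is exact.

\appendix
\section{Appendix}

Throughout, $g=f-f^*$, $b=\beta-\beta^*$ and $\rho=\|g\|_2/\sqrt p+\|b\|_2$. The matrices $V$ and $W$ have zero diagonal and off-diagonal entries
\[
V_{ij}=\widehat A_{ij}-A_{ij},\qquad W_{ij}=\widehat A_{ij}^2-A_{ij}^2 .
\]
Probability enters the two theorems only through the next lemma, which is proved in Section~\ref{pf:lemma}.

\begin{lemma}\label{lem}
Let $w_{ij}=w_{ji}\in[-1,1]$ be nonrandom, and let $Y$ be $(w_{ij}V_{ij})$ or $(w_{ij}W_{ij})$. For any fixed $c>0$, with probability at least $1-(np)^{-c}$,
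\[
\|Y\|_2+\|Y\mathbf 1\|_\infty\lesssim p\bar D_n .
\]
\end{lemma}

Apply the lemma, with a larger $c$ and rescaled weights, to $V$, $W$, $(u_i^*u_j^*W_{ij})$, $(A_{ij}V_{ij})$ and the $q$ components of $(Z_{ij}V_{ij})$. Since $V_{ij}^2=W_{ij}-2A_{ij}V_{ij}$, we obtain an event $\Omega$ of probability at least $1-(np)^{-c}$ on which
\begin{equation}\label{event}
\|V\|_2+\|W\|_2+\|Wu^*\|_\infty+\max_i\sum_jV_{ij}^2+\frac1p\Bigl\|\sum_{i\ne j}V_{ij}Z_{ij}\Bigr\|_2\lesssim p\bar D_n .
\end{equation}
The proofs of the theorems are deterministic on $\Omega$.

\subsection{Proof of Theorem \ref{thm1}(1)}

On a box, $\theta_i\asymp u_i\asymp1$ and $|m_{ij}|\lesssim1$, and these quantities are Lipschitz in $f_i$ or $\beta$. Also $m^*_{ij}\gtrsim1$ for $i\ne j$, by (A1) and (C2).

\medskip\noindent\emph{The $\ell_2$ bound.}
Let $L_0=\sum_{i\ne j}\theta_i\theta_j(A_{ij}u_iu_j-m_{ij})^2$ be the noiseless loss, which vanishes at $(f^*,\beta^*)$. By (A2), $p^2\|b\|_2^2\lesssim L_0$. Since
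\[
A_{ij}u_iu_j-m_{ij}=m^*_{ij}(e^{-2g_i-2g_j}-1)-Z_{ij}^\top b,
\]
the triangle inequality gives
\[
2(p-2)\|g\|_2^2\le\sum_{i\ne j}(g_i+g_j)^2\lesssim L_0+p^2\|b\|_2^2\lesssim L_0 .
\]
Thus $p^2\rho^2\lesssim L_0$ on the box.

Expanding the squares, we find
\[
L-L_0=u^\top Wu-2\sum_{i\ne j}V_{ij}Z_{ij}^\top\beta+\sum_{i\ne j}E_{ij}\,\theta_i\theta_j(2m_{ij}+E_{ij})+\text{constant}.
\]
Move from $(f^*,\beta^*)$ to $(f,\beta)$. The first term changes by $(u-u^*)^\top W(u+u^*)$ and the second by $-2\sum_{i\ne j}V_{ij}Z_{ij}^\top b$. Both changes are $O(p^2\bar D_n\rho)$ by \eqref{event}. The third term changes by at most a constant times
\[
\sum_{i\ne j}|E_{ij}|\bigl(|g_i|+|g_j|+\|b\|_2\bigr)\lesssim p\rho\min\{\|E\|_1,\|E\|_F\},
\]
as one sees by summing along rows or by the Cauchy--Schwarz inequality. At a minimizer we have $L\le L(f^*,\beta^*)$, and therefore
\[
p^2\tilde\rho^{\,2}\lesssim L_0(\tilde f,\tilde\beta)\lesssim p^2\tilde\rho\,\Bigl(\bar D_n+\frac{\min\{\|E\|_1,\|E\|_F\}}p\Bigr).
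\]
This proves \eqref{l2}. In particular, $\tilde\rho\lesssim r_n$.

\medskip\noindent\emph{The uniform bound.}
Fix every coordinate except $\theta_i$ at the minimizer. Up to a constant, the loss is then $2(P_i/\theta_i+Q_i\theta_i)$, where
\begin{equation}\label{PQ}
P_i=\sum_{j:\,j\ne i}\widehat A_{ij}^2\tilde u_j,\qquad
Q_i=\sum_{j:\,j\ne i}(\tilde m_{ij}+E_{ij})^2\tilde\theta_j .
\end{equation}
The noiseless versions $P_i^*=\sum_{j:\,j\ne i}A_{ij}^2u_j^*$ and $Q_i^*=\sum_{j:\,j\ne i}(m^*_{ij})^2\theta_j^*$ satisfy $P_i^*=(\theta_i^*)^2Q_i^*$ and $Q_i^*\gtrsim p$. Moreover,
\[
|P_i-P_i^*|\le|(Wu^*)_i|+\|\tilde u-u^*\|_1\lesssim pr_n,\qquad
|Q_i-Q_i^*|\lesssim p\tilde\rho+\|E\|_1\lesssim pr_n .
\]
It follows that
\[
Q_i^*\{\tilde\theta_i^2-(\theta_i^*)^2\}=(Q_i\tilde\theta_i^2-P_i)+O(pr_n).
\]
Moving $\tilde\theta_i$ towards $\theta_i^*$ stays in the box and cannot decrease the loss. Hence $(Q_i\tilde\theta_i^2-P_i)(\tilde\theta_i-\theta_i^*)\le0$. Multiplying the last display by the sign of $\tilde\theta_i-\theta_i^*$ gives $Q_i^*|\tilde\theta_i^2-(\theta_i^*)^2|\lesssim pr_n$, which is \eqref{linf}. \qed

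\subsection{Proof of Theorem \ref{thm1}(2)}

By part (1), it suffices to show that minimizers exist and lie in a box of constant size. From \eqref{event} and (A1),
\begin{equation}\label{rows}
\max_i\sum_j(V_{ij}^2+E_{ij}^2)\lesssim pr_n,
\qquad\text{and hence}\qquad L(f^*,\beta^*)\lesssim p^2r_n .
\end{equation}
Let $\mathcal S$ be the set of all $(f,\beta)$ with $L(f,\beta)\le L(f^*,\beta^*)$.

\medskip\noindent\emph{On $\mathcal S$, $\beta$ is close to $\beta^*$.}
Fix a point of $\mathcal S$ and a small $\eta\in(0,a/2]$. The implied constants in this step do not depend on $\eta$. Call a pair \emph{bad} if $V_{ij}^2$, $E_{ij}^2$ or its summand in \eqref{loss} exceeds $\eta^2$. By \eqref{rows}, at most $\eta^2p^2$ ordered pairs are bad, provided $c_0$ is small in terms of $\eta$. For every other pair,
\[
\widehat A_{ij}\ge a/2,\qquad|\widehat A_{ij}u_iu_j-m_{ij}|\le\eta\bigl(1+\sqrt{u_iu_j}\bigr).
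\]
These inequalities imply $u_iu_j\le T:=C(1+\|b\|_2)$ for a constant $C\ge1$. They then imply $|A_{ij}u_iu_j-m_{ij}|\le3\eta T$.

Let $J$ be the set of nodes that belong to a bad pair and have $u_i>\sqrt T$. Any two nodes of $J$ form a bad pair, and $J$ is empty if there is no bad pair. So $|J|^2\le2\eta^2p^2$. Lower $u_i$ to $\sqrt T$ for $i\in J$, and apply (A2) to the resulting vector. Every product $u_iu_j$ with $i\ne j$ is now at most $T$, so every residual is $O(T)$. The residual is still at most $3\eta T$ except on the $O(\eta p^2)$ pairs that are bad or meet $J$. Therefore $\|b\|_2^2\lesssim\eta(1+\|b\|_2)^2$, and so $\|b\|_2^2\lesssim\eta$ for small $\eta$. We now fix $\eta$ so small that $m_{ij}\ge m^*_{ij}/2$ on $\mathcal S$ for all $i\ne j$.

\medskip\noindent\emph{A minimizer exists.}
Call a pair \emph{regular} if $|V_{ij}|\le a/2$ and $|E_{ij}|\le m_{ij}^*/4$. By \eqref{rows}, after decreasing $c_0$, each node has at most $p/8$ irregular partners. For a regular pair, $\widehat A_{ij}\gtrsim1$ and $m_{ij}+E_{ij}\gtrsim1$ on $\mathcal S$. Its summand in \eqref{loss} therefore tends to infinity with $|f_i+f_j|$, so $f_i+f_j$ is bounded on $\mathcal S$. Since $p-2>p/4$, every node lies in a triangle of regular pairs, and the three sums along a triangle determine $f_i$. Hence $\mathcal S$ is compact and the minimum is attained.

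\medskip\noindent\emph{Every minimizer is bounded.}
At a minimizer, $\tilde\theta_i^2=P_i/Q_i$, with $P_i$ and $Q_i$ as in \eqref{PQ}. Let $\theta_-$, $\mu$ and $\theta_+$ be the minimum, a median and the maximum of the $\tilde\theta_j$. Each node has at least $p/2-1-p/8\ge p/8$ regular partners with $\tilde\theta_j\le\mu$, and at least $p/8$ with $\tilde\theta_j\ge\mu$. Thus
\[
p/\mu\lesssim P_i\lesssim p/\theta_-,\qquad p\mu\lesssim Q_i\lesssim p\theta_+ .
\]
At the nodes attaining $\theta_+$ and $\theta_-$, these bounds give
\[
\theta_+^2\theta_-\mu\lesssim1\lesssim\theta_-^2\theta_+\mu .
\]
Comparing the two ends shows that $\theta_+\lesssim\theta_-$. The same display then gives $\theta_-\asymp\theta_+\asymp1$. \qed

\subsection{Proof of Theorem \ref{thm2}}

Let $M^*=F^*H^*F^*$, where $F^*=\diag(e^{f_i^*})$. This matrix has rank at most $d$. By \eqref{model}, it is what $\tilde M$ becomes when $(\widehat A,\tilde f,\tilde\beta)$ is replaced by $(A,f^*,\beta^*)$. So, by Theorem~\ref{thm1}, $\tilde M-M^*$ equals $\tilde F^{-1}(\widehat A-A)\tilde F^{-1}$ plus a matrix with entries $O(r_n)$. Here $\widehat A-A=V-\diag(A_{ii})$, and $|A_{ii}|\lesssim|H^*_{ii}|=|E_{ii}|\le pr_n$. Consequently, for a suitable $C_1\ge1$,
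\[
\|\tilde M-M^*\|_2\le C_1pr_n\le p\lambda .
\]
By Weyl's inequality, corresponding singular values of $\tilde M$ and $M^*$ differ by at most $p\lambda$. At most $d$ singular values of $\tilde M$ therefore exceed $p\lambda$, and $\tilde M_\lambda$ has rank at most $d$. So $\tilde M_\lambda-M^*$ has rank at most $2d$ and spectral norm at most $2p\lambda$, which gives
\[
\|\tilde M_\lambda-M^*\|_F\le2\sqrt{2d}\,p\lambda .
\]
The entries of $\tilde F^{-1}M^*\tilde F^{-1}-H^*$ are $O(r_n)$, and hence $\|\tilde H-H^*\|_F\lesssim p\lambda$. Finally, $\|\tilde\beta\|_2=1+O(r_n)$, which is at least $1/2$ for small $c_1$. The rescaling therefore preserves all three bounds. \qed

\subsection{Proof of Lemma \ref{lem}}\label{pf:lemma}

We use the matrix Bernstein inequality \citep[Theorem~1.4]{Tropp}. If $X_k$ are independent, centered, symmetric $m\times m$ matrices with $\|X_k\|_2\le h$ and $\|\sum_k\E X_k^2\|_2\le v$, then for $x>0$,
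\[
P\Bigl(\Bigl\|\sum_kX_k\Bigr\|_2\ge x\Bigr)\le2m\exp\Bigl(-\frac{x^2/2}{v+hx/3}\Bigr).
\]
\citet{JLYYY} use such a bound for a similar matrix of entries and row sums. Because $e_n$ is random, we truncate before applying it.

For a symmetric matrix $Y$ with zero diagonal, put $N(Y)=\max\{\|Y\|_2,\|Y\mathbf 1\|_\infty\}$, so that $N(Y)\le\|Y\|_1$. This is the spectral norm of
\[
\begin{pmatrix}Y&0\\0&\diag(Y\mathbf 1)\end{pmatrix}=\sum_{i<j}Y_{ij}T_{ij}.
\]
The fixed matrices $T_{ij}$ defined by this identity satisfy $\|T_{ij}\|_2=1$ and $\sum_{i<j}T_{ij}^2=(p-1)I_{2p}$. The map $x\mapsto x^2$ is $2$-Lipschitz on $[0,1]$, and $\E W_{ij}=\var(\widehat A_{ij})+(\E\widehat A_{ij})^2-A_{ij}^2$. For both choices of $Y$, therefore,
\[
|Y_{ij}|\le2e_n,\qquad\var(Y_{ij})\le4\sigma_n^2,\qquad\|\E Y\|_1\le2\|\Delta_n\|_1+p\sigma_n^2 .
\]
If $\sigma_n=0$, then $Y=\E Y$ and we are done. Otherwise put $\ell=\log(np)$ and $t=\sigma_n\sqrt{p/\ell}$. Split $Y-\E Y=Y'+Y''$, where $Y''$ keeps the entries of absolute value greater than $t$. Let $K$ be a large constant.

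The Bernstein inequality, with $h=2t$ and $v=4t^2\ell$, gives $N(Y'-\E Y')\le Kt\ell$ except with probability at most $4p\exp\{-K^2\ell/(8+4K/3)\}$.

For the large entries, $\|\E Y''\|_1\le4p\sigma_n^2/t=4t\ell$. The number $\nu_i$ of nonzero entries in row $i$ of $Y''$ is a sum of independent indicators, with mean at most $4p\sigma_n^2/t^2=4\ell$. Hence $\E e^{\nu_i}\le e^{7\ell}$, and $\max_i\nu_i\le K\ell$ except with probability at most $pe^{(7-K)\ell}$. When this bound holds, $\|Y''\|_1\le2K\ell e_n+\|\E Y\|_1$.

For large $K$, the two exceptional probabilities sum to at most $(np)^{-c}$. Outside the exceptional events, the identity $Y=\E Y+(Y'-\E Y')+Y''-\E Y''$ gives
\[
N(Y)\le2\|\E Y\|_1+(K+4)\sigma_n\sqrt{p\ell}+2K\ell e_n\lesssim p\bar D_n .
\]
This proves the lemma. \qed

\subsection{Proof of Proposition \ref{prop1}}

Fix a pair, drop its indices, and write $X_t$ for its state at time $t$. Put $r=1-A-B$, so that $|r|\le1-2a$. The variables $\epsilon_1=X_1-\E X_1$ and $\epsilon_t=X_t-A-rX_{t-1}$, $t\ge2$, are martingale differences bounded by $1$. Let
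\[
N=\sum_{t=2}^n(1-X_{t-1}),\qquad S=\sum_{t=2}^n(1-X_{t-1})\epsilon_t,\qquad\mu=\E N,\qquad G=1-N/\mu .
\]
Since $P(X_t=0)\ge a$ for $t\ge2$, we have $\mu\asymp n$ for $n\ge4$. Summing $X_t-\E X_t=\sum_{s\le t}r^{t-s}\epsilon_s$ over $t$ gives
\[
\mu G=\sum_{t=1}^{n-1}\gamma_t\epsilon_t,\qquad\gamma_t=\frac{1-r^{n-t}}{1-r}\in[a,1/a].
\]
A sum of $n$ martingale differences bounded by $h$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2nh^2)}$ \citep{Azuma}. Hence $\E S^2\lesssim n$ and $\E G^4\lesssim n^{-2}$.

The error $V=\widehat A-A$ satisfies $NV=S$, even when $N=0$. Therefore
\[
V=S/\mu+VG=S/\mu+SG/\mu+VG^2 .
\]
As $|V|\le1$, the first identity gives $\E V^2\lesssim1/n$, which is the variance bound. In the second, $\E S=0$, and $|\E(VG^2)|\lesssim n^{-3/2}$ by the Cauchy--Schwarz inequality. By orthogonality of martingale differences,
\[
\frac{\E(SG)}\mu=\frac{A(1-A)}{\mu^2}\sum_{t=2}^{n-1}\gamma_tP(X_{t-1}=0)\gtrsim\frac1n .
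\]
So $\E V\gtrsim1/n$ for every pair once $n\ge n_0$. \qed

\end{document}
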